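# A Square-Root Law for Undirected Networks of Bayesian Evidence Accumulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a connected undirected network of $n$ drift-diffusion evidence accumulators with independent Gaussian noise. Once per round, each unit announces its log-likelihood ratio to its neighbors. It updates by Bayes' rule, knowing the graph and the noise levels and remembering all it has heard. Its certainty then equals that of a fusion center some number of rounds earlier, which we call its delay. We prove that the time-averaged delay of a unit is at most $2\sqrt{w/\kappa_{\rm info}}$, where $\kappa_{\rm info}$ is its precision-weighted information centrality for any connected edge weighting of total weight $w$. We also prove that no delay ever exceeds $36\sqrt{nD}$, where $D$ is the diameter. For $4\le D<n$ this order is optimal, even in the long run, when unequal noise levels and uninformed units are allowed. For identical units, we give a network of diameter four whose long-run average delay is of order $\sqrt n$, although one of its spanning trees has delay at most four.

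## I. Introduction

When the units of a sensor network pool their evidence through local exchanges, each of them remains less certain than a fusion center that sees all the data. Poulakakis, Scardovi and Leonard [1] computed this loss for drift-diffusion models (DDMs) coupled through a normal Laplacian. They found that it is determined by information centrality [2], which depends on all paths in the graph, and not by geodesic distances. The result was extended to balanced digraphs in [3], and its bearing on the speed and accuracy of decisions was studied in [4].

The appeal of the DDM is that it is the optimal accumulator for an isolated unit [5]. Laplacian coupling has no such justification, since it counts the same evidence repeatedly as that evidence circulates. One may therefore suspect that the role of non-geodesic paths in [1] is an artifact of the coupling, and that units which interpret their neighbors correctly would be limited only by distance.

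This paper shows that this is not so, and determines how large the loss can be. We keep the observations of [1], and we keep the restriction that a unit shares only its current evidence, but we replace the Laplacian by Bayes' rule. On every connected undirected graph, each unit then stays within a bounded delay of the fusion center. Its average delay is bounded through its information centrality, now under a square root. Over networks with at most $n$ units, diameter at most $D$ (where $4\le D<n$) and arbitrary noise levels, the worst delay is of order $\sqrt{nD}$. A delay of order $\sqrt n$ can persist forever among identical units that are all within four hops of each other.

The closest earlier work is that of Mossel, Olsman and Tamuz [6], on a model also studied in [7]. There, Bayesian agents exchange Gaussian estimates, but each receives only one observation. All agents reach the optimal estimate within $2nD$ rounds, and within $D$ rounds on trees and distance-transitive graphs. The general bound counts dimensions in a fixed space of observations, so it does not apply when $n$ new observations arrive in every round.

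For streaming observations, Carpentiero, Scala, Matta and Sayed [8] showed that every decentralized protocol incurs a delay, given in the binary case by a weighted mean of graph distances. Our results measure how far Bayesian sharing can be from that limit. When rational agents with bounded signals reveal only discrete actions, even their rate of learning stays bounded as the network grows [9], [10]. Dasaratha and He [11] showed that Gaussian agents who act once, in sequence, lose information because their neighbors' estimates have common sources. Our lower bound also rests on confounding, but it must hold against units that have unlimited memory and communicate in both directions forever.

Three devices in the proofs have precedents. Charging squared disagreement to gains in precision is familiar from agreement theorems [12]. Averaging mutually orthogonal residuals to gain a square root resembles the analysis of conjugate gradients in [13]. Tracking a resolvent trace under rank-one updates is used, for example, in [14].

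Section II presents the model and Section III defines the delay. Section IV states the main results and proves the upper bounds. Section V proves the lower bounds. Section VI compares several classes of graphs, and Section VII concludes.

## II. Model

### A. Sequential Evidence Accumulation

Unit $k$ observes $dy_k=\beta\,dt+\sigma_k\,dW_k$, where the Wiener processes $W_k$ are independent. It must decide between $\beta=\beta_0$ and $\beta=-\beta_0$, where $\beta_0>0$. Its *precision* is $\rho_k=\sigma_k^{-2}$, and its *signal* in round $t=1,2,\dots$ is
$$\xi_k(t)=\rho_k\big(y_k(t)-y_k(t-1)\big).$$
This is Gaussian with mean $\beta\rho_k$ and variance $\rho_k$. We allow *uninformed* units, for which $\rho_k=0$ and $\xi_k=0$, and assume $\rho:=\sum_k\rho_k>0$. The units are *identical* if all $\rho_k$ are equal. Put
$$S_k(t)=\sum_{1\le s\le t}\xi_k(s),\qquad S(t)=\sum_{k=1}^nS_k(t).$$
The log-likelihood ratio of a fusion center at time $t$ is $2\beta_0S(t)$.

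### B. Networks of Bayesian Accumulators

The units are the nodes $v_1,\dots,v_n$, $n\ge2$, of a connected undirected graph. We write $j\sim k$ for adjacency, $d(k,j)$ for the number of hops between two nodes, and $D$ for the diameter.

Linear combinations of signals form a Euclidean space with inner product $\langle u,u'\rangle={\rm Cov}(u,u')$, which does not depend on $\beta$. Starting from $x_k(0)=0$, define
$$\mathcal F_k(t)={\rm span}\{\xi_k(s):s\le t\}+{\rm span}\{x_j(s):j\sim k,\ s\le t-1\},$$
$$x_k(t)=\text{the orthogonal projection of }S(t)\text{ onto }\mathcal F_k(t).\tag{1}$$
Thus $\mathcal F_k(t)$ is what unit $k$ has seen, and $x_k(t)$ is the *evidence* it announces. Proposition 1 shows that (1) is Bayes' rule for units that know the graph and the precisions.

### C. Notation and Basic Properties of the Model

Let $P_k(t)=\|x_k(t)\|^2$, and let $\Pi_k$ be the projection onto the span of all the signals of unit $k$. Since $x_k(t)$ is a projection,
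$$P_k(t)=\langle x_k(t),S(t)\rangle=\max_{z\in\mathcal F_k(t)}\big(2\langle z,S(t)\rangle-\|z\|^2\big).\tag{2}$$
Future signals are orthogonal to $\mathcal F_k(t)$, so $S(t)$ may be replaced in (1) and (2) by $S(t')$ for any $t'\ge t$.

**Proposition 1.** *For all $k$, $j$ and $t$:*

1. *the log-likelihood ratio of the observations in $\mathcal F_k(t)$ is $2\beta_0x_k(t)$, and $x_k(t)$ is Gaussian with mean $\beta P_k(t)$ and variance $P_k(t)$;*
2. *$P_k(t+d)\ge P_j(t)$ for every integer $d\ge d(k,j)$;*
3. *$\Pi_k\big(S(t)-x_k(t)\big)=0$.*

*Proof.* Relative to $\beta=0$, the signals up to time $t$ have density $\exp(\beta S(t)-\beta^2\rho t/2)$. The residual $S(t)-x_k(t)$ is independent of $\mathcal F_k(t)$. Conditioning therefore gives the density $\exp(\beta x_k(t)-\beta^2P_k(t)/2)$, which proves 1. If $j\sim k$ or $j=k$, then $x_j(t)\in\mathcal F_k(t+1)$, so 2 follows from (2). Finally, the residual is orthogonal to $\xi_k(s)$ for $s\le t$ and involves no later signal, which proves 3. ∎

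## III. Node Delay

The estimate of $\beta$ available to unit $k$ has inverse variance $P_k(t)$, while that of the fusion center has inverse variance $\rho t$. We define the *delay* of $v_k$ by
$$\tau_k(t):=t-\frac{P_k(t)}{\rho}=\frac{\|S(t)-x_k(t)\|^2}{\rho}.\tag{3}$$
By Proposition 1, a decision made by unit $k$ at time $t$ has exactly the error probability of a fusion center that stops observing at time $t-\tau_k(t)$. Moreover,
$$\tau_j(t+D)\le\tau_k(t)+D\quad\text{for all }j,k.\tag{4}$$

The delay is the counterpart of the certainty index $\mu$ of [1]. For identical units with noise level $\sigma$ and symmetric Laplacian coupling, the state of node $k$ has mean $\beta t$ and variance $\sigma^2t/n+1/\mu(v_k)+o(1)$. It therefore trails the fusion center asymptotically by
$$\tau_k^{\rm lin}=\frac{n}{\sigma^2\mu(v_k)}.\tag{5}$$

We will compare (3) with two centralities. Choose edge weights $\alpha_e\ge0$ such that the edges of positive weight connect all nodes, and let $w=\sum_e\alpha_e$. Let $R_{kj}$ be the effective resistance between $v_k$ and $v_j$ for the conductances $\alpha_e$. Define
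$$\frac1{\kappa_{\rm close}(v_k)}=\sum_j\frac{\rho_j}{\rho}\,d(k,j),\qquad \frac1{\kappa_{\rm info}(v_k)}=\sum_j\frac{\rho_j}{\rho}\,R_{kj}.$$
For identical units these are the closeness and information centralities used in [1]. The weights do not enter the dynamics (1), so they can be chosen to optimize the bounds below.

## IV. Node Delay and Centrality

### A. Motivation

The first part of the next proposition is the limit of [8], in our convention for counting hops. The second part is the streaming analogue of [6, Theorem 3.2].

**Proposition 2.** *For $t\ge D$ we have $\tau_k(t)\ge1/\kappa_{\rm close}(v_k)$, with equality if the graph is a tree.*

*Proof.* The evidence $x_k(t)$ can involve $\xi_j(s)$ only if $s\le t-d(k,j)$. The projection of $S(t)$ onto the span of all those signals is $U_k(t)=\sum_jS_j(t-d(k,j))$, which gives the inequality. On a tree, comparing the coefficients of each signal shows that
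$$U_k(t)=\sum_{j\sim k}U_j(t-1)-(\deg v_k-1)\,U_k(t-2)+S_k(t)-S_k(t-2).$$
By induction, $U_k(t)\in\mathcal F_k(t)$ and hence $x_k(t)=U_k(t)$. ∎

Cycles break this recursion. Suppose a unit has $m$ neighbors that all listen to one strong source. The sum of their messages contains the source's evidence $m$ times and their own evidence once, and the unit cannot weight both correctly. Later messages help to separate the two, but they also bring new signals that are confounded in the same way. The question is how large this backlog becomes.

### B. Main Results: Node Delay and Information Centrality

**Theorem 1.** *Consider (1) on a connected undirected graph with arbitrary precisions, and any weights as in Section III. For every node $v_k$ and every $t\ge1$,*
$$\frac1t\sum_{s=1}^t\tau_k(s)\le2\sqrt{\frac{w}{\kappa_{\rm info}(v_k)}}\tag{6}$$
*and*
$$\tau_k(t)\le25\sqrt{w\,\max_{i,j}R_{ij}}.\tag{7}$$
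*In particular, $\tau_k(t)\le36\sqrt{nD}$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following properties.*

1. *For all integers $4\le D<n$ there is a network with at most $n$ units and diameter at most $D$, with precisions that may be unequal or zero, in which every unit satisfies*
$$\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\tau_k(s)\ge c\sqrt{nD}.$$
2. *For every positive multiple $n$ of $3$ there is a network of $n$ identical units, with diameter at most $4$, in which this lower limit is at least $c\sqrt n$ for every unit.*

The worst case is thus of order $\sqrt{nD}$, whether delay is measured by its maximum over time or by its long-run average.

**Remark 1.** Take identical units and weights whose sum at each node is at most one, so that the Laplacian rule communicates at unit rate and $w\le n/2$. Let $K_{\rm f}$ be the Kirchhoff index. By (5) and [1, Theorem 1 and Remark 3], we have $\tau_k^{\rm lin}=n/(2\kappa_{\rm info}(v_k))-K_{\rm f}/(2n)$, and the average of these delays over the nodes is $K_{\rm f}/(2n)$. Hence (6) gives
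$$\frac1t\sum_{s=1}^t\tau_k(s)\le2\Big(\tau_k^{\rm lin}+\frac1n\sum_j\tau_j^{\rm lin}\Big)^{1/2}.$$
In this sense Bayes' rule reduces the delay to its square root or less, however the symmetric weights are tuned.

### C. Proof of Theorem 1

Orient each edge $e=(v_i,v_j)$ arbitrarily, and let $d_e(s)=x_i(s)-x_j(s)$ be the disagreement across it. The key fact is that disagreements at different times are uncorrelated.

**Lemma 1.** *For every edge $e=(v_i,v_j)$ and all $0\le u\le t$,*
$$\Big\|\sum_{s=u}^td_e(s)\Big\|^2\le2\rho\,\big[2(t-u)+\tau_i(u)+\tau_j(u)\big].$$

*Proof.* If $s'<s$, then $d_e(s')\in\mathcal F_i(s)\cap\mathcal F_j(s)$. The vector
$$d_e(s)=\big(S(s)-x_j(s)\big)-\big(S(s)-x_i(s)\big)$$
is orthogonal to this intersection. So the left side of the lemma equals $\sum_{s=u}^t\|d_e(s)\|^2$.

Write $P(s)=P_i(s)+P_j(s)$. The midpoint $z=(x_i(s)+x_j(s))/2$ satisfies
$$2\langle z,S(s)\rangle-\|z\|^2=\tfrac12P(s)+\tfrac14\|d_e(s)\|^2.\tag{8}$$
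Both units know $z$ at time $s+1$, so (2) gives $\|d_e(s)\|^2\le2\big(P(s+1)-P(s)\big)$. We use this for $s<t$. For $s=t$, the left side of (8) is at most $\|S(t)\|^2=\rho t$, so $\|d_e(t)\|^2\le2\big(2\rho t-P(t)\big)$. These bounds sum to $2\big(2\rho t-P(u)\big)$, which is the stated quantity. ∎

*Proof of Theorem 1.* Fix $k$, and let $\phi^j$ be the unit electrical flow from $v_j$ to $v_k$ (see [15, Ch. 2]). With sums taken over the edges of positive weight,
$$x_j(s)-x_k(s)=\sum_e\phi_e^j\,d_e(s),\qquad\sum_e\frac{(\phi_e^j)^2}{\alpha_e}=R_{kj}.\tag{9}$$

For $s\le t$ we have $\rho\tau_k(s)=\langle S(s)-x_k(s),S(t)\rangle$. Also $\langle S(s)-x_j(s),S_j(t)\rangle=0$ by Proposition 1. Therefore
$$\rho\sum_{s=1}^t\tau_k(s)=\sum_j\sum_{s=1}^t\langle x_j(s)-x_k(s),S_j(t)\rangle=\sum_e\Big\langle\sum_{s=1}^td_e(s),\ \sum_j\phi_e^jS_j(t)\Big\rangle.$$
By Lemma 1 with $u=0$, the first factor has norm at most $2\sqrt{\rho t}$. The $S_j(t)$ are orthogonal, with squared norms $\rho_jt$. By the Cauchy–Schwarz inequality and (9), the right side is at most
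$$2t\sqrt\rho\,\sum_e\Big(\sum_j\rho_j(\phi_e^j)^2\Big)^{1/2}\le2t\sqrt\rho\,\Big(w\sum_j\rho_jR_{kj}\Big)^{1/2}.$$
This proves (6).

For (7), put $R=\max_{i,j}R_{ij}$ and $T=\lceil4\sqrt{wR}\rceil$. Since $R\ge1/w$, we have $T\le5\sqrt{wR}$. Let $\Lambda$ be the largest delay of any unit up to an arbitrary finite horizon, say $\Lambda=\tau_k(t)$. If $t\le T$, then $\Lambda\le T$.

Otherwise, let a bar denote the average over the rounds $t-T+1,\dots,t$. Proposition 1, (9) and Lemma 1 give, in turn,
$$\begin{aligned}\|\bar S-\bar x_k\|^2&=\sum_j\|\Pi_j(\bar x_j-\bar x_k)\|^2\le\sum_jR_{kj}\sum_e\alpha_e\|\Pi_j\bar d_e\|^2\\&\le R\sum_e\alpha_e\|\bar d_e\|^2\le wR\,\frac{4\rho(T+\Lambda)}{T^2}\le\frac{\rho(T+\Lambda)}4.\end{aligned}$$
Since $\bar x_k\in\mathcal F_k(t)$ and $\|S(t)-\bar S\|^2\le\rho T$, it follows that
$$\rho\Lambda\le\|S(t)-\bar x_k\|^2\le2\rho T+\tfrac12\rho(T+\Lambda).$$
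Thus $\Lambda\le5T$, which proves (7). For the last assertion, give weight one to the edges of a breadth-first spanning tree and zero to the others, so that $w=n-1$ and $R\le2D$. ∎

## V. A Class of Slow Networks

This section proves Theorem 2. Throughout, $c$ and $C$ denote positive absolute constants, and $m\ge m_0$ for a sufficiently large absolute constant $m_0$.

### A. Construction

Start from the complete bipartite graph with two *hubs* and $m$ *members*. We use two modifications of it.

- The network $\mathcal G_m$ has $m-1$ leaves attached to each hub. Its $3m$ units all have precision one, and its diameter is four.
- In $\mathcal G_{m,\ell}$, each edge is replaced by a path of length $\ell$, and a pendant path of length $\ell$ is attached to each member. The far end of each pendant path has precision one. Both hubs have precision $h$, a transcendental number in $[m,2m]$. All other units are uninformed. There are at most $3m\ell$ units, and the diameter is at most $4\ell$.

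In both networks $\rho\le5m$. Both reduce to the following *two-hub process*, which runs in stages $s=1,2,\dots$

In stage $s$ the hubs first receive signals $A_s$ and $B_s$ of variance $h_s$, where $h_s=h$ for $s\ge2$. They announce their evidence $X(s)$ and $X'(s)$. Then member $i$ hears both hubs, receives a signal $\xi_{i,s}$ of variance one, and announces its evidence $Y_i(s)$ to both hubs. As in (1), each announcement is the projection of the sum of all signals onto what the speaker has seen.

Let $V_s$ be the variance of the part of the residual of $X(s+1)$ that involves the signals of stages $1,\dots,s$. Let $V_s'$ be the same quantity for $Y_i(s)$.

**Lemma 2.** *Put $\ell=1$ in the case of $\mathcal G_m$. In either network the signals split into $2\ell$ classes, such that the component in each class of the evidence of a hub or member is updated once every $2\ell$ rounds. In $\mathcal G_{m,\ell}$, every class follows the two-hub process with $h_1=h$. In $\mathcal G_m$, one class follows it with $h_1=1$ and $h=m$.*

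The proof is in the Appendix. We consider only these two choices of $(h_1,h)$. They occur in $\mathcal G_{m,1}$ and $\mathcal G_m$, which have at most $3m$ units and diameter four. Theorem 1 and (3) therefore give
$$V_s+V_s'\le Cm^{3/2}\quad\text{for all }s.\tag{10}$$

### B. The Two-Hub Process

We show that (10) is attained on average.

**Proposition 3.** *For all $N\ge2\lceil\sqrt m\rceil$, we have $\sum_{s=1}^N(V_s+V_s')\ge cNm^{3/2}$.*

The idea is that a small delay would require the hubs to keep learning new linear combinations of the members' signals. We will define an effective number of such combinations and show that it grows slowly.

Put $\varepsilon=1/m$ and $M_s=\sum_i\xi_{i,s}$. Regard $\mathbb R^s$ as a subspace of $\mathbb R^{s+1}$, with Euclidean norm $|\cdot|$ and unit vectors $\mathbf e_u$. Let $\mathbf 1_s=\mathbf e_1+\dots+\mathbf e_s$, and write $y\cdot A=\sum_uy(u)A_u$, and likewise for the other signals.

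Permuting the members is an isometry that preserves the sum of all signals and the space seen by a hub. It therefore fixes the hub's evidence, which can thus use the members' messages only through their average. Similarly, a member uses the hubs' messages only through their sum. Every speaker gives weight one to its own signals. Hence, by induction,
$$\begin{aligned}Y_i(s)&=p_s\cdot(A+B)+\mathbf 1_s\cdot\xi_i+q_s\cdot(M-\xi_i),\\X(s+1)&=\mathbf 1_{s+1}\cdot A+a_s\cdot B+b_s\cdot M,\end{aligned}$$
with $p_s,q_s,a_s,b_s\in\mathbb R^s$ and $a_0=b_0=0$. The formula for $X'$ has $A$ and $B$ exchanged. Define
$$f_s=\mathbf 1_s-q_s,\qquad g_s=\mathbf 1_s-b_s,$$
$$\Delta_s=|f_s|^2+|g_s|^2+|p_s-\mathbf 1_s|^2+|a_s-\mathbf 1_s|^2.$$

Once a speaker subtracts its own signals from what it hears, its projection becomes a least-squares problem.

- **Member.** The pair $(p_s,q_s)$ minimizes $2\sum_{u\le s}h_u(p(u)-1)^2+(m-1)|q-\mathbf 1_s|^2$ over the span of the pairs $(\mathbf 1_u+a_{u-1},\,2b_{u-1})$, $u\le s$. The minimum is $V_s'$.
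- **Hub.** The pair $(a_s,b_s)$ minimizes $\sum_{u\le s}h_u(a(u)-1)^2+m|b-\mathbf 1_s|^2$ over the span of the pairs $(p_u,\,q_u+\varepsilon f_u)$, $u\le s$. The minimum is $V_s$.

The vectors $\mathbf 1_u+a_{u-1}$ form a triangular system with unit diagonal. So there is a unique strictly upper triangular matrix $Q$ with
$$Q(\mathbf 1_u+a_{u-1})=2b_{u-1}\quad\text{for all }u\ge1.\tag{11}$$
Let $Q_s$ be its leading $s\times s$ block, let $r_s\in\mathbb R^s$ be its column number $s+1$, and let $G_s=Q_sQ_s^{\rm T}$. Then $G_{s+1}$ is $G_s+r_sr_s^{\rm T}$, bordered by zeros.

The member's span is the graph of $Q_s$. Since $Q\mathbf e_1=0$, we have $p_s(1)=1$ whatever the value of $h_1$. Consequently $q_s=Q_sp_s$, and $p_s$ minimizes
$$|p-\mathbf 1_s|^2+\theta'|Q_sp-\mathbf 1_s|^2,\qquad\theta'=\frac{m-1}{2h}\le1.\tag{12}$$
Put $\theta=m/h\le1$. Let $\lambda_s=p_s(s)$ be the weight that a member gives to the newest hub signals.

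**Lemma 3.** *For every $s\ge1$ we have $\lambda_s\ge1/2$,*
$$\Delta_s\le\frac2m(V_s+V_s'),\tag{13}$$
*and*
$$r_s=\theta G_sg_s+\varepsilon(I+G_s)z_s\quad\text{for some }z_s\text{ with }|z_s|\le C\sqrt{\Delta_s}.\tag{14}$$

*Proof.* We have $p_1=f_1=\mathbf e_1$, so $\lambda_1=1$. Assume that $\lambda_u\ge1/2$ for all $u\le s$. We prove (13), (14) and $\lambda_{s+1}\ge1/2$. Within this proof, $Q=Q_s$ and $G=G_s$.

*Step 1: the hub's span is close to the member's.* The vectors $p_1,\dots,p_s$ form a basis of $\mathbb R^s$. Define $E$ by $Ep_u=\varepsilon f_u$ for $u\le s$, so that the hub's span is the graph of $Q+E$.

Consider the inner product $[y,y']=y^{\rm T}y'+\theta'(Qy)^{\rm T}Qy'$. By (12) and triangularity, $p_u$ is the projection of $p_s$ onto $\mathbb R^u$ for this inner product. So the increments $p_u-p_{u-1}$, with $p_0=0$, are orthogonal for it. Their squared lengths are at least $\lambda_u^2\ge1/4$.

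If $y=\sum_u\gamma(u)(p_u-p_{u-1})$, it follows that $|\gamma|^2\le4[y,y]$. Since $f_u=\mathbf 1_u-Qp_u$, we also have $Ey=\varepsilon(\gamma-Qy)$. Therefore
$$|Ey|\le3\varepsilon\big(|y|^2+|Qy|^2\big)^{1/2}.\tag{15}$$
Equivalently, $E=\varepsilon Z(I+Q^{\rm T}Q)^{1/2}$ for a matrix $Z$ of operator norm at most $3$.

Take $y=a_s-p_s$. Then $|y|\le2\sqrt{\Delta_s}$ and $(Q+E)y=(1-\varepsilon)f_s-g_s$. By (15), $|Ey|\le3\varepsilon\big(4\sqrt{\Delta_s}+|Ey|\big)$. Since $Ea_s=\varepsilon f_s+Ey$, we obtain
$$|Ea_s|\le C\varepsilon\sqrt{\Delta_s}.\tag{16}$$

*Step 2: the hub's update.* The normal equations of the hub are
$$h_u\big(a_s(u)-1\big)=m\,\mathbf e_u^{\rm T}(Q+E)^{\rm T}g_s,\qquad u\le s.\tag{17}$$
Since $(Q+E)\mathbf e_1=\varepsilon\mathbf e_1$ and $h_1\ge1$, the first equation gives $|a_s(1)-1|\le|g_s|$. Together with $p_s(1)=1$ and $h\ge m$, this proves (13).

Equation (11) for $u=s+1$ reads $r_s+Q\mathbf 1_s+Qa_s=2b_s$, where $b_s=(Q+E)a_s$. It yields the two identities
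$$r_s=Q(a_s-\mathbf 1_s)+2Ea_s,\qquad \mathbf 1_s-Q\mathbf 1_s-r_s=g_s-Ea_s.\tag{18}$$
Because $Q\mathbf e_1=0$, equation (17) gives
$$Q(a_s-\mathbf 1_s)=\theta Gg_s+\theta\varepsilon\,Q(I+Q^{\rm T}Q)^{1/2}Z^{\rm T}g_s.$$
A singular value decomposition of $Q$ shows that $(I+G)^{-1}Q(I+Q^{\rm T}Q)^{1/2}$ has norm at most one. With (16) and the first identity in (18), this proves (14).

*Step 3: the member's next update.* In (12) at stage $s+1$, fix the last coordinate $\lambda$ and minimize over the others. Up to an additive constant, the result is
$$(\lambda-1)^2+(\lambda r_s+Q\mathbf 1_s-\mathbf 1_s)^{\rm T}H(\lambda r_s+Q\mathbf 1_s-\mathbf 1_s),\qquad H=\theta'(I+\theta'G)^{-1}.$$
Minimizing over $\lambda$ and using the second identity in (18), we get
$$(\lambda_{s+1}-1)\big(1+r_s^{\rm T}Hr_s\big)=(Hr_s)^{\rm T}(g_s-Ea_s).$$
By (14), $Hr_s=\theta HGg_s+\varepsilon H(I+G)z_s$. Both $HG$ and $H(I+G)$ are positive semidefinite with norm at most one. So the leading term $\theta g_s^{\rm T}HGg_s$ on the right is nonnegative, and by (16) the other terms have absolute value at most $C\varepsilon\Delta_s$. By (10) and (13),
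$$\lambda_{s+1}\ge1-C\varepsilon\Delta_s\ge1-Cm^{-1/2}\ge\tfrac12.$$
None of the constants depends on $s$, so the induction is complete. ∎

The effective number of combinations mentioned above is
$$\Phi_s={\rm Tr}\big[G_s(G_s+\varepsilon I)^{-1}\big].$$

**Lemma 4.** *For all $N\ge1$, we have $\Phi_N\le C\varepsilon\sum_{s<N}\Delta_s$.*

*Proof.* We have $\Phi_1=0$, and bordering a matrix by zeros does not change this trace. The Sherman–Morrison formula gives
$$\Phi_{s+1}-\Phi_s=\frac{\varepsilon\,|(G_s+\varepsilon I)^{-1}r_s|^2}{1+r_s^{\rm T}(G_s+\varepsilon I)^{-1}r_s}.$$
The matrices $(G_s+\varepsilon I)^{-1}G_s$ and $\varepsilon(G_s+\varepsilon I)^{-1}(I+G_s)$ have norm at most one. By (14), the numerator is therefore at most $C\varepsilon\Delta_s$. The denominator is at least one. ∎

*Proof of Proposition 3.* Let $J$ be the projection of $\mathbb R^N$ onto the span of the eigenvectors of $G_N$ with eigenvalue greater than $\varepsilon$. Its rank is at most $2\Phi_N$, and $(I-J)Q_N$ has norm at most $\sqrt\varepsilon$.

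Put $T=\lceil\sqrt m\rceil$. For $1\le s\le N-T$, consider
$$\chi_s:=\mathbf 1_{s+T}-\mathbf 1_s=Q_N(p_{s+T}-p_s)+f_{s+T}-f_s.$$
Since $|p_{s+T}-p_s|\le\sqrt T+\sqrt{\Delta_s}+\sqrt{\Delta_{s+T}}$, we have
$$|(I-J)\chi_s|^2\le C(\varepsilon T+\Delta_s+\Delta_{s+T}).$$
The vectors $\chi_s$ have squared length $T$, and those with the same residue of $s$ modulo $T$ are orthogonal. Hence $\sum_s|J\chi_s|^2\le T^2\,{\rm rank}\,J$. Adding the two parts and applying Lemma 4,
$$\frac{NT}2\le\sum_{s=1}^{N-T}|\chi_s|^2\le C(\varepsilon T^2+1)\sum_{s=1}^N\Delta_s+C\varepsilon NT.$$
Here $\varepsilon T^2\le4$, and the last term is at most $NT/4$ for $m\ge m_0$. Thus $\sum_{s\le N}\Delta_s\ge cN\sqrt m$, and (13) finishes the proof. ∎

### C. Proof of Theorem 2

By (3), $\rho\tau_k(t)$ is the sum of the residual variances of the classes. A class that follows the two-hub process contributes at least $V_s$ at a hub for $2\ell$ consecutive rounds, then at least $V_{s+1}$ for the next $2\ell$ rounds, and so on. The same holds at a member with $V_s'$.

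In both networks at least $\ell$ classes follow this process, and $\rho\le5m$. Proposition 3 therefore gives
$$\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\big(\tau_{\rm hub}(s)+\tau_{\rm member}(s)\big)\ge c\,\ell\sqrt m.$$
The diameter is at most $4\ell$. By (4), after increasing $m_0$ and decreasing $c$, every unit satisfies
$$\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\tau_k(s)\ge c\,\ell\sqrt m.\tag{19}$$

For part 1, let $\ell=\lfloor D/4\rfloor$ and $m=\lfloor n/(3\ell)\rfloor$. If $m\ge m_0$, use $\mathcal G_{m,\ell}$ and note that $\ell\sqrt m\ge\sqrt{nD/48}$. Otherwise $n\le m_0D$, and we use a path of $D+1$ identical units. By Proposition 2, each of its delays is eventually at least $D/4\ge\sqrt{nD}/(4\sqrt{m_0})$.

For part 2, use (19) for $\mathcal G_m$ with $m=n/3$. If $n<3m_0$, use the complete graph instead, where every delay is at least $2/3$ by Proposition 2, and decrease $c$. ∎

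## VI. Comparison Across Classes of Graphs

The examples below concern identical units and long-run average delays.

**Example 1 (paths and rings).** With unit weights, $w$, $1/\kappa_{\rm info}$ and $1/\kappa_{\rm close}$ are all of order $n$. Proposition 2 and (6) then agree up to a constant, and the delay is of order $n$. Laplacian coupling with equal weights at unit rate has delay of order $n^2$.

**Example 2 (square grids).** With unit weights, $w$ is of order $n$ and $1/\kappa_{\rm info}$ is of order $\log n$ [15, Ch. 2]. The delay lies between $c\sqrt n$ and $C\sqrt{n\log n}$, so it is within a factor $C\sqrt{\log n}$ of the limit for arbitrary protocols. Laplacian coupling with equal weights at unit rate has delay of order $n\log n$.

**Example 3 (two hubs).** In $\mathcal G_m$ the delay is of order $\sqrt n$, while $1/\kappa_{\rm close}\le4$. So the bound (6), with spanning-tree weights, has the correct order and the geodesic bound does not. Now delete all but one of the edges between one hub and the members. The result is a tree of diameter four, where every delay is at most four. Adding links can therefore multiply the delay of every Bayesian unit by a factor of order $\sqrt n$.

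## VII. Conclusion

Bayesian accumulators with independent Gaussian signals, which share only their current evidence over a connected undirected graph, stay within $O(\sqrt{nD})$ rounds of a fusion center. Their average delay is bounded through information centrality. Over networks with arbitrary precisions the order $\sqrt{nD}$ is attained in the long run, and identical units attain it at diameter four. Geodesic distance therefore fails to describe certainty even when every unit reasons optimally.

Unlike the theorem of [1], our result is a bound and not an exact ranking of the nodes. We have not determined the worst case for identical units when $1\ll D\ll n$. Lemma 1 uses both directions of each link, so the square-root bounds are not established for digraphs.

## Appendix: Proof of Lemma 2

*1) Pendant paths.* Let an informed unit $j$ be the far end of a pendant path whose interior units are uninformed. A leaf is a special case. We claim that the unit $v$ at distance $r\ge1$ from $j$ along this path learns from that side exactly the signals $\xi_j(s)$, $s\le t-r$, by time $t$.

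Let $v'$ be the neighbor of $v$ toward $j$. By induction on $r$, unit $v'$ knows $\xi_j(t-r)$ at time $t-1$ and gives it weight one. The rest of its message is a combination of older signals of $j$ and of earlier messages of $v$, which cannot involve $\xi_j(t-r)$. The claim follows by induction on $t$.

Thus a member of $\mathcal G_{m,\ell}$ acts as a unit that receives signals of variance one from round $\ell+1$ on. A hub of $\mathcal G_m$ receives its leaves' signals one round late. Only the sum of the signals that reach it in a given round enters its messages, or matters for the projections. This sum has variance $1$ in the first round and $m$ afterwards.

*2) Splitting into classes.* Consider first the *delayed system*, in which hubs and members hear each other directly, with a lag of $\ell$ rounds. For $\ell=1$ this is the actual system.

Assign the class $t$ modulo $2\ell$ to a signal that reaches a hub at time $t$, and the class $t-\ell$ to a signal that reaches a member at time $t$. We claim that the increment at time $t$ of a hub's evidence lies in the span of class $t$, and that of a member's evidence in the span of class $t-\ell$.

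The space seen by a unit is spanned by its signals and by the increments of the messages it has heard. By induction, this space is an orthogonal sum over the classes, and only the stated summand grows at time $t$. The projection splits accordingly, which proves the claim.

In the delayed version of $\mathcal G_{m,\ell}$, class $u\in\{1,\dots,2\ell\}$ is updated by the hubs at time $u$, by the members at time $u+\ell$, by the hubs at time $u+2\ell$, and so on. This is the two-hub process with $h_1=h$. In $\mathcal G_m$, the odd class is the two-hub process with $h_1=1$ and $h=m$.

*3) Relays.* It remains to show that, for $\ell\ge2$, the uninformed units between a hub and a member reproduce the delayed system.

The vectors $p_s,q_s,a_s,b_s$ are computed recursively from (11), (12), the definition of $E$, and (17) with $h_1=h$. At $1/h=0$ these equations give $p_s=a_s=\mathbf 1_s$, and every matrix to be inverted is nonsingular. Hence all entries are rational functions of $1/h$, with rational coefficients, that are regular at zero. Since $h$ is transcendental, no nonzero function of this kind has a zero or a pole at the actual value of $1/h$.

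Now index by rounds instead of stages. Let $X(t)$ and $Y(t)$ be the evidence of the first hub and of a member in the delayed system. For $0<r<\ell$, let
$$\mathcal H_r(t)={\rm span}\{X(u):1\le u\le t-r\}+{\rm span}\{Y(u):\ell<u\le t-\ell+r\},$$
and let $Z_r(t)$ be the projection of $S(t)$ onto $\mathcal H_r(t)$. We claim that $Z_r(t)$ has nonzero coefficients on the newest $X$ and on the newest $Y$, whenever these are present.

Divide all inner products by $h$ and let $h\to\infty$. The members' signals drop out, and the spanning vectors become
$$X(u)=\sum_{s\le u}A(s)+\sum_{s\le u-2\ell}B(s),\qquad Y(u)=\sum_{s\le u-\ell}\big(A(s)+B(s)\big).$$
They form a triangular basis of the span of $A(s)$, $s\le t-r$, and $B(s)$, $s\le t-2\ell+r$. The limiting projection is the sum of all these signals. The newest $A$ occurs only in the newest $X$, and the newest $B$ only in the newest $Y$. Both coefficients therefore tend to one. They are thus nonzero rational functions with rational coefficients, and the claim follows from the transcendence of $h$.

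Put $Z_0=X$ and $Z_\ell=Y$. Modulo $\mathcal H_r(t-1)$, the messages $Z_{r-1}(t-1)$ and $Z_{r+1}(t-1)$ are nonzero multiples of $X(t-r)$ and $Y(t-\ell+r)$, respectively. In the same way, $Z_1(t-1)$ adds exactly $Y(t-\ell)$ to what the hub has seen, and $Z_{\ell-1}(t-1)$ adds exactly $X(t-\ell)$ to what the member has seen. The paths to the second hub are treated symmetrically. By induction on $t$, the relay at distance $r$ from the hub sees $\mathcal H_r(t)$, and the hubs and members behave as in the delayed system. ∎
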